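\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hd}{\mathrm{head}}
\newcommand{\tl}{\mathrm{tail}}
\newcommand{\gap}{\vskip 0.08in}
\begin{document}

\title{\textbf{Range Properties with Few Negative Signs and the Number of Equations Needed for Sparse Recovery}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Zhao's range property (II) guarantees uniqueness of sparsest solutions through dual certificates for sign patterns with at most one negative entry. We determine, up to a doubly logarithmic factor, how many rows this property requires, and we do the same for any number $\ell\ge1$ of negative entries. The least number of equations from which $\ell_1$-minimization recovers all $k$-sparse vectors in $\R^n$ with at most $\ell$ negative entries has order $k(1+\log(n/k)/\log q)$, where $q=2k/\ell$, up to a factor $(\log\log 8q)^6$. The factor is absent when $n\ge kq^k$. Thus one negative entry forces a dependence on $n$. On the other hand, if $n$ is polynomial in $k$, then $O(k(\log\log k)^6)$ equations tolerate $k^{0.99}$ negative entries. The main step is a nearly optimal trade-off between the number of equations and the stability of nonnegative recovery. It gives polynomially stable recovery of all nonnegative $k$-sparse vectors from $O(k(\log\log n)^6)$ equations, and $k$-neighborly polytopes of at most this dimension with $n$ vertices and integer coordinates of size $O(n^2)$.

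\section{Introduction}

Let $A$ be a real $m\times n$ matrix with $m<n$, and consider the linear system
$$Ax=b.$$
A basic task in compressed sensing is to find conditions on $A$ under which a solution with few nonzero entries is the unique sparsest one and can be computed. Write $\|x\|_0$ for the number of nonzero entries of $x$, and $\textrm{Spark}(A)$ for the size of a smallest dependent set of columns.

\gap\textbf{Theorem 1.1} (\cite{DE}). \emph{A solution with $\|x\|_0<\textrm{Spark}(A)/2$ is the unique sparsest solution.}

\gap The spark can be as large as $m+1$, but the usual sufficient conditions stop well short of this value. For $n\ge2m$, the bound given by the mutual coherence is $O(\sqrt m)$, even after the optimal scaling of \cite{Z}. The restricted isometry, null space and range space properties of order $k$ all require $m\ge ck\log(n/k)$ (see \cite{FR,Z2}). Zhao proposed the following weaker condition, called range property (II).

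\gap\textbf{Theorem 1.2} (\cite[Theorem 6.4]{Z}). \emph{Suppose that, whenever $\Lambda_1,\Lambda_2$ are disjoint with $|\Lambda_1|+|\Lambda_2|=k$ and $|\Lambda_2|\le1$, some vector in the range of $A^T$ equals $1$ on $\Lambda_1$, equals $-1$ on $\Lambda_2$, and lies in $(-1,1)$ elsewhere. Then a solution with $\|x\|_0\le k/2$ is the unique sparsest solution.}

\gap The hypothesis says exactly that $\ell_1$-minimization recovers every $k$-sparse vector with at most one negative entry (Lemma 2.2 below). It therefore lies between two classical cases.

\gap\textbf{Theorem 1.3} (\cite{DT1,F} and \cite{LN,FPRU}). \emph{Let $k\ge2$ and $n\ge2k$. For a suitable matrix with $2k+1$ rows, $\ell_1$-minimization recovers all nonnegative $k$-sparse vectors. For all $k$-sparse vectors, the least possible number of rows has order $k\log(n/k)$.}

\gap The first statement uses Vandermonde or low-pass Fourier matrices. Their stability deteriorates exponentially in the number of clustered nonzero entries \cite{MC}; see \cite{ZJ} for robustness at this sampling rate. Gaussian matrices are stable, but they need order $k\log(n/k)$ rows even for nonnegative vectors \cite{DT2}. Sign restrictions have also been studied through verifiable conditions \cite{JKN} and expanders \cite{KDXH}. To our knowledge, $O(k\log(n/k))$ was the best general bound both for range property (II) and for uniform nonnegative recovery by linear programming with polynomial stability. This leaves the question: \emph{How much of the logarithm is needed when only a few entries are negative, or when a polynomial stability constant is acceptable?}

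We show that both parts have the same answer, up to a doubly logarithmic factor. The logarithm is divided by $\log(2k/\ell)$ if at most $\ell$ entries are negative, and by $\log\Gamma$ if the stability constant is $\Gamma$. For example, an $m\times m^2$ matrix can have range property (II) with $k$ of order $m/(\log\log m)^6$. This is close to the limit set by the spark, and beyond the order $m/\log m$ available to the restricted isometry and null space properties.

The lower bounds adapt the packing arguments of \cite{FPRU,DIPW}, and the one for stability is essentially contained in \cite{DIPW}. A related trade-off is known for randomized recovery of one fixed vector \cite{PW}. Our main contribution is the upper bound, in which one matrix and one linear program serve all vectors. Its proof splits the columns recursively and lets measurements from different depths share the same rows at different amplitudes, as in superposition coding \cite{C}. We also borrow the counting of structured supports from \cite{BCDH}, and the reduction to a short list from group testing \cite{INR}.

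Section 2 states the results and proves the lower bounds. Section 3 reduces the upper bounds to a screening problem. Sections 4 and 5 contain the main construction, and section 6 completes the proofs and gives two applications.

\section{Range properties and stability}

Throughout, $\|\cdot\|$ is the $\ell_1$-norm or the operator norm induced by it. The letters $c,C$ denote positive absolute constants. We write $v=v^+-v^-$ for the decomposition into positive and negative parts, and $\sigma_k(x)$ for the $\ell_1$-distance from $x$ to the $k$-sparse vectors. We assume that $k\ge2$ and $n\ge2k$.

\subsection{Definitions}

\textbf{Definition 2.1.} \emph{Let $1\le\ell\le k$. Disjoint index sets $\Lambda_1,\Lambda_2$ form an admissible pair if $|\Lambda_1|+|\Lambda_2|\le k$ and $|\Lambda_2|\le\ell$. A matrix $A$ has the $(k,\ell)$-range property if, for every admissible pair, some $\eta$ in the range of $A^T$ equals $1$ on $\Lambda_1$, equals $-1$ on $\Lambda_2$, and lies in $(-1,1)$ elsewhere. The least number of rows of such a matrix with $n$ columns is denoted by $m(n,k,\ell)$.}

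\gap For $\ell=1$ this is range property (II). Indeed, a certificate for a pair of total size less than $k$ is obtained by averaging over all enlargements of $\Lambda_1$.

\gap\textbf{Lemma 2.2.} \emph{The $(k,\ell)$-range property implies that any $k$ columns are independent. It is equivalent to each of the following.}

(i) \emph{Every $k$-sparse $x$ with at most $\ell$ negative entries is the unique minimizer of $\|y\|$ subject to $Ay=Ax$.}

(ii) \emph{For every admissible pair and every nonzero $v\in\ker A$,}
\begin{equation}\label{ns}
\sum_{j\in\Lambda_2}v_j-\sum_{j\in\Lambda_1}v_j<\sum_{j\notin\Lambda_1\cup\Lambda_2}|v_j|.
\end{equation}

\emph{Proof.} Let $v\in\ker A$ have support $S$ with $|S|\le k$. As in \cite{Z}, subtracting the certificates for $(S,\emptyset)$ and $(S\setminus\{i\},\{i\})$ gives $v_i=0$. Now take any $x$ with support $S$. By \cite[Theorems 4.26 and 4.30]{FR}, three statements are equivalent: $x$ is the unique minimizer; (\ref{ns}) holds for its sign pattern; $A_S$ is injective and the sign pattern has a certificate. ~$\Box$

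\gap For an index set $P$, put $\nu_P(v)=\sum_{j\notin P}v_j^-$.

\gap\textbf{Definition 2.3.} \emph{A matrix $A$ is $(k,\Gamma)$-stable if
$$\|v\|\le\Gamma\,\nu_P(v)\quad\textrm{for all }v\in\ker A\textrm{ and }|P|\le k.$$
The least number of rows of such a matrix with $n$ columns is denoted by $m^+(n,k,\Gamma)$.}

\gap Equivalently, $\|y-x\|\le\Gamma\sigma_k(x)$ whenever $x,y\ge0$ and $Ax=Ay$. For one direction take $v=y-x$, and let $P$ index the $k$ largest entries of $x$. For the other take $x=v^-$ and $y=v^+$.

\subsection{Main results}

For $q\ge2$, define
$$\Phi(q)=k\left(1+\frac{\log(n/k)}{\log q}\right),\qquad
\Psi(q)=\min\left\{(\log\log 8q)^6\,\Phi(q),\ \Phi(q)+k^2\right\}.$$
Note that $\Psi(q)\le2\Phi(q)$ when $n\ge kq^k$.

\gap\textbf{Theorem 2.4.} \emph{For $1\le\ell\le k$,}
$$c\,\Phi(2k/\ell)\le m(n,k,\ell)\le C\,\Psi(2k/\ell).$$

\textbf{Theorem 2.5.} \emph{For $\Gamma\ge4$,
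$$c\,\Phi(\Gamma)\le m^+(n,k,\Gamma)\le C\,\Psi(\Gamma).$$
The lower bound holds for every matrix that admits a decoder, of any kind, with $\ell_1$-error at most $\Gamma\sigma_k(x)$ for all $x\ge0$.}

\subsection{Proof of the lower bounds}

Give the range of $A$ the norm $\|b\|_A=\min\{\|x\|:Ax=b\}$. By \cite[Lemma 10.12]{FR}, for $s<n$ there are at least $(n/4s)^{s/2}$ sets of size $s$ whose pairwise intersections have size less than $s/2$. The images $A1_S$ of their indicator vectors lie in the ball of radius $s$. If these images are at mutual distance at least $\delta$, comparison of volumes gives
\begin{equation}\label{pack}
(n/4s)^{s/2}\le(1+2s/\delta)^m.
\end{equation}

Suppose that $A$ has the $(k,\ell)$-range property. Put $q=2k/\ell$, $s=\lfloor k/2\rfloor$ and $\ell'=\min\{\ell,\lceil s/2\rceil\}$. For two sets $S,T$ of the family, take a certificate $\eta$ that equals $-1$ on $\ell'$ elements of $T\setminus S$ and $1$ on the rest of $S\cup T$. Then
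$$\|A(1_S-1_T)\|_A\ge\eta^T(1_S-1_T)=2\ell'.$$
Since $1+s/\ell'\le q^2$, (\ref{pack}) gives $m\ge ck\log(n/2k)/\log q$. Lemma 2.2 gives $m\ge k$. Hence $m\ge c\Phi(q)$.

Next suppose that $A$ has a decoder as in Theorem 2.5, and take $s=k$. If $Au=A(1_S-1_T)$, then the nonnegative vectors $1_S+u^-$ and $1_T+u^+$ have the same image. Their distance is thus at most $\Gamma\|u\|$, and it is at least $k-\|u\|$. So (\ref{pack}) holds with $\delta=k/(\Gamma+1)$. Also $m\ge k$, since the decoder must distinguish $v^+$ from $v^-$ for every nonzero $k$-sparse $v$. Hence $m\ge c\Phi(\Gamma)$. ~$\Box$

\section{Stability via screening}

We use the following estimate (\cite{CD}; see \cite[Proposition 10.4]{HMT}). Let $G$ be a standard Gaussian matrix with $m$ rows and at most $d$ columns, where $2\le d\le m-4$. Its least singular value satisfies
\begin{equation}\label{smin}
\Pr\left\{s_{\min}(G)\le\delta\,\frac{m-d+1}{e\sqrt m}\right\}\le\delta^{m-d+1},\qquad0<\delta\le1.
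\end{equation}

\textbf{Lemma 3.1.} \emph{Let ${\cal F}$ be a nonempty family of subsets of $\{1,\dots,N\}$ of size at most $D$, where $D\ge2$. Let $1\le s\le\min\{D,N\}$, $m\ge4D$ and $Q=|{\cal F}|(eN/s)^s$. There is an $m\times N$ matrix $G$ such that}
$$\|z_U\|\le C\sqrt{D/s}\;Q^{3/m}\,\|z_{U^c}\|\quad\textrm{for all }z\in\ker G,\ U\in{\cal F}.$$

\emph{Proof.} Take $G$ standard Gaussian. There are at most $Q$ pairs $(U,S)$ with $U\in{\cal F}$ and $|S|\le s$. Apply (\ref{smin}) with $d=2D$ and $\delta=(4Q)^{-2/m}$, together with the usual tail bound for the largest singular value \cite[Theorem 9.26]{FR}. With probability at least $1/2$, all pairs satisfy
$$s_{\min}(G_{U\cup S})\ge\frac{\sqrt m}{2e}(4Q)^{-2/m},$$
$$s_{\max}(G_S)\le\sqrt m+\sqrt s+\sqrt{2\log4Q}\le3\sqrt m\,(4Q)^{1/m}.$$
Split $U^c$ into blocks $S_0,S_1,\dots$ of size $s$, the last possibly smaller, in order of decreasing $|z_j|$. Then $\sum_{i\ge1}\|z_{S_i}\|_2\le\|z_{U^c}\|/\sqrt s$. The claim follows from $Gz_{U\cup S_0}=-\sum_{i\ge1}Gz_{S_i}$ and $\|z_U\|\le\sqrt D\|z_U\|_2$. ~$\Box$

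\gap Lemma 3.1 makes no use of signs. Their role is to confine a null vector to a short list of coordinates.

\gap\textbf{Definition 3.2.} \emph{An $(m_0,\Gamma_0,p)$-screen is a random $m_0\times n$ matrix, together with a random set $X(P)\supseteq P$ for each $P$ of size $k$, such that}

(i) \emph{$\|v_{X(P)^c}\|\le\Gamma_0\nu_P(v)$ for every null vector $v$;}

(ii) \emph{$\Pr\{S\subseteq X(P)\}\le p^{|S|}$ for every set $S$ disjoint from $P$.}

\gap\textbf{Proposition 3.3.} \emph{Let $\Gamma$ exceed a suitable absolute constant. If an $(m_0,\sqrt\Gamma,p)$-screen exists with $p\le1/16$, then}
$$m^+(n,k,\Gamma)\le Cm_0\left(1+\frac{\log(en/k)}{\log(1/p)}\right)+C\Phi(\Gamma).$$

\emph{Proof.} Stack $T=\lfloor8\log(en/k)/\log(1/p)\rfloor+1$ independent copies of the screen. Let $Y(P)$ consist of the indices lying in at least $T/2$ of the sets $X_i(P)$. For disjoint $k$-sets $P,S$,
$$\Pr\{S\subseteq Y(P)\}\le2^{Tk}p^{Tk/2}\le p^{Tk/4}<(en/k)^{-2k}.$$
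Thus some outcome has $|Y(P)|\le2k$ for all $P$. Summing (i) over the copies gives $\|v_{Y(P)^c}\|\le2\sqrt\Gamma\nu_P(v)$ for every common null vector.

Append the matrix of Lemma 3.1 for the family of all sets of size at most $D=2k$, with $s=k$ and $m=8k+\lceil36k\log(en/k)/\log\Gamma\rceil$. Here $Q\le(en/k)^{3k}$, so $Q^{3/m}\le\Gamma^{1/4}$. Every null vector now satisfies
$$\|v\|\le(1+C\Gamma^{1/4})\,2\sqrt\Gamma\,\nu_P(v)\le\Gamma\nu_P(v).$$
Sets $P$ of smaller size are covered as well, since enlarging $P$ does not increase $\nu_P$. ~$\Box$

\gap Sums of squares give a first screen. They are a familiar source of neighborly embeddings, at a cost quadratic in $k$ (see e.g. \cite{KW}).

\gap\textbf{Corollary 3.4.} \emph{For $\Gamma$ above an absolute constant, $m^+(n,k,\Gamma)\le C(\Phi(\Gamma)+k^2)$.}

\gap\emph{Proof.} Let $u_1,\dots,u_n$ be independent uniform unit vectors in $\R^{2k}$, and let column $j$ list the entries of $u_ju_j^T$. Given $P$, choose an orthogonal projection $\Pi$ of rank $k$ that annihilates the $u_j$ with $j\in P$ and depends only on them. Put $f_j=u_j^T\Pi u_j\in[0,1]$, $\delta=\Gamma^{-1/4}$ and $X(P)=\{j:f_j\le\delta\}$.

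A null vector satisfies $\sum f_jv_j^+=\sum f_jv_j^-\le\nu_P(v)$. So (i) holds with $1+1/\delta\le\sqrt\Gamma$. Given $\Pi$, the events $f_j\le\delta$ for $j\notin P$ are independent. Each has probability at most $p=(4\delta)^{k/2}$ by \cite[Lemma 2.2]{DG}. Apply Proposition 3.3 with $m_0=4k^2$. ~$\Box$

\section{Nested matrices for small supports}

To avoid the term $k^2$, we shall build a screen from a stable matrix with $k2^t$ columns and only $O(k\log^2t)$ rows. In this section we treat supports of size at most $t$. The rows will be ordered so that a support of size $r$ uses only the first $O(r\log t)$ of them, and the remaining rows are negligible.

Fix $t=2^H$ with $H\ge2$. For $0\le h\le H$ put
$$B_h=t\,2^{2^h},\qquad\varepsilon_h=B_h^{-K},$$
where $K$ is a large constant. Define $L_0=0$ and $L_{h+1}=\lceil(1+1/H)(L_h+13)\rceil$. Then $L_h\le14eH\le40H$ for $h\le H$. For an output $A_hv$ of the matrix below, let $\hd_r(v)$ be the $\ell_1$-norm of its first $3+L_h(r-1)$ coordinates, and let $\tl_r(v)$ be the $\ell_1$-norm of the others.

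\gap\textbf{Theorem 4.1.} \emph{Fix a sufficiently large $K$. For $0\le h\le H$ there are a matrix $A_h$ with $3+L_h(t-1)$ rows and $2^{2^h}$ columns, and a number $M_h\ge1$, such that $\|A_h\|\le1$ and $\log M_h=O(2^hH^3)$. For every vector $v$ and every set $P$ of size $r$, $1\le r\le t$, they satisfy}
\begin{align}
\|v\|&\le M_h\big(\hd_r(v)+\nu_P(v)\big),\label{head}\\
\tl_r(v)&\le\varepsilon_h\big(\hd_r(v)+\nu_P(v)\big).\label{tail}
\end{align}

\emph{Proof.} Let $A_0$ be the $2\times2$ identity followed by a zero row, and let $M_0=1$. Suppose that $A_h$ is given, and put $W=2^h$. We construct $A_{h+1}$.

\emph{Step 1: a nearly sparse intermediate vector.} Split the $4^W$ coordinates of $v$ into $2^W$ blocks $v^x$ of length $2^W$. Let $\bar v$ be the vector of block sums. With $\alpha=\varepsilon_h/(3M_h)$, define
$$z=\big(A_h\bar v,\ (\alpha A_hv^x)_x\big).$$
This is linear in $v$, and $\|z\|\le2\|v\|$.

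Let $|P|=r$ with $2\le r\le t$. Suppose that $P$ meets $\bar r$ blocks and has $r_x$ elements in block $x$. Let $U=U(P)$ consist of the head coordinates of $A_h\bar v$ for size $\bar r$, and those of $\alpha A_hv^x$ for size $r_x$ whenever $r_x\ge1$. Since $(\bar r-1)+\sum_{r_x\ge1}(r_x-1)=r-1$,
$$|U|=3(1+\bar r)+L_h(r-1)\le(L_h+9)(r-1).$$

Write $\nu_P(v)=\nu_0+\sum_{r_x\ge1}\nu_x$, where $\nu_0$ is the contribution of the blocks missing $P$ and $\nu_x$ is that of block $x$. The negative mass of $\bar v$ on the blocks missing $P$ is at most $\nu_0$. Therefore (\ref{head}) gives
\begin{equation}\label{empty}
\sum_{r_x=0}\|v^x\|\le\|\bar v\|+2\nu_0\le3M_h\big(\hd_{\bar r}(\bar v)+\nu_0\big).
\end{equation}
Put $Y=\|z_U\|+\nu_P(v)$. The coordinates outside $U$ are either tails, bounded by (\ref{tail}), or come from blocks missing $P$, bounded by (\ref{empty}). This gives the first inequality in
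\begin{equation}\label{inter}
\|z_{U^c}\|\le2\varepsilon_hY,\qquad\|v\|\le(3M_h/\alpha)Y.
\end{equation}
The second follows from (\ref{empty}) and from (\ref{head}) for the blocks meeting $P$.

\emph{Step 2: mixing.} Put $d_r=(L_h+13)(r-1)$. We claim that there is a matrix $G$ with $L_{h+1}(t-1)$ rows and $\|G\|\le1$ whose first $d_r$ rows, denoted by $G^{(r)}$, satisfy
\begin{equation}\label{mix}
\|y\|\le\kappa\|G^{(r)}y\|
\end{equation}
whenever $y$ is supported on $U(P)$ and $2\le|P|=r\le t$. Here $\kappa=B_h^{K_1}$, and the absolute constant $K_1$ does not depend on $K$.

Start with a standard Gaussian matrix, and use (\ref{smin}) with $d=(L_h+9)(r-1)$ and $\delta=4^{-W-1}$. For one $P$, the relevant least singular value is below $\delta/\sqrt{d_r}$ with probability at most $\delta^r$. There are at most $4^{Wr}$ sets $P$ of size $r$, so the total failure probability is at most $1/12$. Otherwise (\ref{mix}) holds with constant $d_r/\delta$. With probability at least $1/2$, the absolute values of the entries sum to at most twice their number. Divide the matrix by this bound. The number of entries and $d_t/\delta$ are at most fixed powers of $B_h$, so the claim follows.

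Take $K\ge K_1+1$, so that $4\kappa\varepsilon_h\le1$. By (\ref{inter}) and (\ref{mix}), $\|z_U\|\le\kappa\|G^{(r)}z\|+Y/2$. Hence
\begin{equation}\label{Y}
Y\le2\kappa\big(\|G^{(r)}z\|+\nu_P(v)\big),\qquad\|z\|\le2Y.
\end{equation}

\emph{Step 3: the new rows.} Identify the columns with the points $y_j=j/4^W$, $1\le j\le4^W$. The first three coordinates of $A_{h+1}v$ are $\mu_0/6,\mu_1/6,\mu_2/6$, where $\mu_i=\sum_jv_jy_j^i$. The remaining ones are $w\,i^{-\gamma}(Gz)_i$ for $i=1,\dots,L_{h+1}(t-1)$, where
$$w=\frac{\varepsilon_{h+1}}{60\cdot16^W},\qquad\gamma=H\log_2\frac{4\kappa}{\varepsilon_{h+1}}.$$
Then $\|A_{h+1}\|\le1/2+2w\le1$. From now on heads and tails refer to $A_{h+1}$.

First let $P=\{p\}$. We have $|\sum_jv_j(y_j-y_p)^2|\le2\|\mu\|$, and so $\sum_{j\ne p}v_j^+\le16^W(2\|\mu\|+\nu_P(v))$. Also $|v_p|\le|\mu_0|+\sum_{j\ne p}|v_j|$. Together these give
$$\|v\|\le30\cdot16^W\big(\hd_1(v)+\nu_P(v)\big).$$
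Since $\tl_1(v)\le2w\|v\|$, (\ref{tail}) holds for $r=1$.

Now let $r\ge2$. The head includes the first $d_r$ weighted rows. By (\ref{Y}),
\begin{equation}\label{Y2}
Y\le2\kappa w^{-1}d_r^{\,\gamma}\big(\hd_r(v)+\nu_P(v)\big).
\end{equation}
A weighted row in the tail has index $i>(1+1/H)d_r$, so its weight is at most $w\,d_r^{-\gamma}2^{-\gamma/H}$. Using $\|z\|\le2Y$, we obtain
$$\tl_r(v)\le4\kappa2^{-\gamma/H}\big(\hd_r(v)+\nu_P(v)\big),$$
which is (\ref{tail}).

By (\ref{inter}), (\ref{Y2}) and the case $r=1$, inequality (\ref{head}) holds with
$$M_{h+1}=18M_h^2\,\kappa\,d_t^{\,\gamma}/(w\varepsilon_h).$$
Here $\gamma=O(H(H+2^h))$ and $\log d_t=O(H)$. Thus
$$\log M_{h+1}\le2\log M_h+O(H^2(H+2^h)).$$
Dividing by $2^{h+1}$ and summing gives $\log M_h=O(2^hH^3)$. ~$\Box$

\section{Stable matrices for supports of arbitrary size}

We now cut the paths leading to a large support into pieces to which Theorem 4.1 applies. The pieces depend on the support, but the matrix does not. Only pieces with more than $t$ branches are cut further. There are few such pieces, so their positions can be covered by a union bound.

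\gap\textbf{Theorem 5.1.} \emph{For every $k$ and $t=2^H$ with $H\ge2$, there is a $(k,\exp(CtH^4))$-stable matrix with $k2^t$ columns and at most $CkH^2$ rows.}

\gap\emph{Proof.} Identify the columns with the leaves of $k$ complete binary trees of depth $t$. For a node $y$, let $v(y)$ be the sum of $v$ over the leaves below it. (A node counts as lying below itself.) We may enlarge $P$ so that it meets every tree and $|P|\le2k$. Call a node \emph{active} if a leaf of $P$ lies below it.

\emph{Step 1: windows.} Let $0\le h\le H$. A \emph{window of order $h$} is a complete subtree of height $2^h$ whose root has depth $a$ divisible by $2^h$. Its \emph{type} is the interval $[a,a+2^h)$, and its \emph{ends} are its nodes at depth $a+2^h$. For a window $\omega$, let $v^\omega$ be the vector of the values $v(y)$ at its ends. The windows of order $h-1$ contained in $\omega$ are its \emph{halves}. One half shares the root of $\omega$, and there is one at each node of the middle level.

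The \emph{load} of a window is its number of active ends. A window is \emph{heavy} if its load exceeds $t$. It is \emph{visited} if it has order $H$, or if it is a half of a heavy window and has nonzero load. It is \emph{terminal} if it is visited and not heavy.

The load of a window is at least that of any of its halves, and no window of order $0$ is heavy. Hence all heavy windows are visited. Moreover, each edge descending from an active node lies in exactly one terminal window, namely the largest window containing it that is not heavy.

For a fixed order, the loads $r(\omega)$ satisfy the telescoping identity
\begin{equation}\label{tel}
\sum_{r(\omega)\ge1}(r(\omega)-1)=|P|-k\le k.
\end{equation}
So each order has at most $k/t$ heavy windows, with total load at most $2k$. Consequently each order has at most $3k$ visited windows.

\emph{Step 2: the matrix.} Positive weights $\alpha_I\le1$, one for each type $I$, will be chosen below. Write $\alpha_\omega$ for the weight of the type of $\omega$, and put
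$$z^h=(\alpha_\omega A_hv^\omega)_{\omega\textrm{ of order }h}.$$
Let $U_h=U_h(P)$ consist of all coordinates of the heavy windows of order $h$, and the head coordinates of the terminal ones for their respective loads. By (\ref{tel}), $|U_h|\le9k+L_hk\le D:=50kH$.

As $P$ varies, there are $2^{O(k2^h)}$ possibilities for $U_h$. For $h=H$ this is the number of sets $P$. For $h<H$, the set $U_h$ is determined by the heavy windows of order $h+1$ and their active ends. We choose at most $k/t$ windows among at most $k2^t$, in $2^{O(k)}$ ways. We then choose at most $2k$ ends among at most $k4^{2^h}$, in $2^{O(k2^h)}$ ways.

Apply Lemma 3.1 to this family with $s=\lceil k/t\rceil$ and $m=4D$. The length $N$ of $z^h$ is at most $k2^t(3+40Ht)$, so $(eN/s)^s=2^{O(k+t)}$. Thus $Q=2^{O(k2^h)}$ if $k\ge t$ or $h=H$. In the remaining case there are no heavy windows, and $U_h$ is always empty. In all cases we obtain a matrix $G_h$ with $4D$ rows such that
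\begin{equation}\label{top}
G_hz^h=0\quad\Longrightarrow\quad\|z^h_{U_h}\|\le\kappa_h\|z^h_{U_h^c}\|,\qquad\kappa_h=B_h^{K_2}.
\end{equation}
The absolute constant $K_2$ depends neither on $K$ nor on the weights. Fix $K$ large enough for Theorem 4.1 and for $\kappa_h\varepsilon_h\le1/4$.

Order the types by increasing left endpoint, breaking ties by decreasing length, and denote this order by $\prec$. For a type $I$ of order $h$, write $M_I=M_h$ and $\kappa_I=\kappa_h$. Set
$$\theta_I=\frac1{24M_I\kappa_I},\qquad\alpha_I=\theta_I\prod_{J\prec I}\theta_J^2.$$
Since $\kappa_I\alpha_I\le\prod_{J\prec I}\theta_J^2$, summing a geometric series gives
\begin{equation}\label{weights}
\sum_{I\succ J}\kappa_I\alpha_I\le2\alpha_J\theta_J\le\frac{\alpha_J}{12M_J}.
\end{equation}
There are $t/2^h$ types of order $h$, each with $\log(1/\theta_I)=O(2^hH^3)$. So the least weight satisfies $\log(1/\alpha_{\min})=O(tH^4)$.

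Our matrix is the linear map $v\mapsto(G_hz^h)_{0\le h\le H}$. It has $4D(H+1)=O(kH^2)$ rows. Let $v$ be a null vector.

\emph{Step 3: charging to terminal windows.} For a terminal window $\tau$ of order $h$, let $E(\tau)$ be the set of leaves below its inactive ends. Put
$$\nu(\tau)=\sum_{j\in E(\tau)}v_j^-,\qquad
\beta(\tau)=\sum_{y\textrm{ active end of }\tau}|v(y)|+\sum_{j\in E(\tau)}|v_j|.$$
Let $\hd(\tau)$ and $\tl(\tau)$ be the head and tail of $A_hv^\tau$ for the load of $\tau$. The negative mass of $v^\tau$ on the inactive ends is at most $\nu(\tau)$, and $\beta(\tau)\le\|v^\tau\|+2\nu(\tau)$. Theorem 4.1 therefore gives
\begin{equation}\label{local}
\beta(\tau)\le3M_h\big(\hd(\tau)+\nu(\tau)\big),\qquad
\tl(\tau)\le\varepsilon_h\big(\hd(\tau)+\nu(\tau)\big).
\end{equation}
The path to a leaf outside $P$ has exactly one edge from an active to an inactive node. Hence the sets $E(\tau)$ partition $P^c$. Each leaf in $P$ is an active end of a terminal window. It follows that
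\begin{equation}\label{sum}
\sum_\tau\nu(\tau)=\nu_P(v),\qquad\|v\|\le\sum_\tau\beta(\tau).
\end{equation}

We also claim that, for every type $I$,
\begin{equation}\label{charge}
\sum_{\omega\textrm{ unvisited, of type }I}\|v^\omega\|\le\sum_{\tau\textrm{ terminal, of type }\prec I}\beta(\tau).
\end{equation}
Let $x$ be the root of such an $\omega$. If $x$ is active, then $\omega$ is properly contained in a terminal window $\tau$. In this case $\|v^\omega\|$ is at most the sum of $|v(y)|$ over the ends of $\tau$ below $x$. If $x$ is inactive, let $\tau$ be the terminal window containing the edge above $x$ that passes from an active to an inactive node. Then all leaves below $x$ lie in $E(\tau)$. In both cases the type of $\tau$ precedes $I$, and $\|v^\omega\|$ is bounded by the terms of $\beta(\tau)$ located below $x$. Different windows of type $I$ have different roots at the same depth, so they use different terms. This proves (\ref{charge}).

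\emph{Step 4: conclusion.} Put $Z=\sum_\tau\alpha_\tau\hd(\tau)$. The coordinates outside the sets $U_h$ belong to tails of terminal windows or to unvisited windows. By (\ref{top}) and $\|A_h\|\le1$,
$$Z\le\sum_\tau\kappa_\tau\alpha_\tau\tl(\tau)+\sum_I\kappa_I\alpha_I\sum_{\omega\textrm{ unvisited, of type }I}\|v^\omega\|.$$
Each of the two sums is at most $\frac14\sum_\tau\alpha_\tau(\hd(\tau)+\nu(\tau))$. For the first, use (\ref{local}) and $\kappa_h\varepsilon_h\le1/4$. For the second, use (\ref{charge}), (\ref{weights}) and (\ref{local}). Thus $Z\le(Z+\nu_P(v))/2$, that is, $Z\le\nu_P(v)$. The numbers $M_h$ increase with $h$, so (\ref{local}) and (\ref{sum}) give
$$\|v\|\le3M_H\big(Z/\alpha_{\min}+\nu_P(v)\big)\le\frac{6M_H}{\alpha_{\min}}\nu_P(v)\le\exp(CtH^4)\nu_P(v).\quad\Box$$

\section{Upper bounds and applications}

\subsection{Proof of the upper bounds}

The Garnaev--Gluskin theorem (\cite{GG}; see \cite[Chapter 10]{FR}) provides, for $m<n$, an $m\times n$ matrix whose null vectors satisfy $\|v\|_2\le C\sqrt{\log(en/m)/m}\,\|v\|$. For $m\ge n$ we can use the identity. Hence, for every $m\ge k$, some matrix with at most $m$ rows satisfies
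\begin{equation}\label{gg}
\|v_S\|\le C\sqrt{|S|\log(en/k)/m}\;\|v\|
\end{equation}
for all null vectors $v$ and all sets $S$. In particular, $O(k\log(en/k))$ rows ensure that $\|v_S\|\le\|v\|/4$ for $|S|\le k$. This implies (\ref{ns}). After a row of ones is added, it also implies $\nu_P(v)\ge\|v\|/4$. Both upper bounds follow when $\Gamma$ or $2k/\ell$, respectively, is below an absolute constant. So we may assume that these parameters are large.

\gap\emph{Proof of Theorem 2.5.} Let $t=2^H$ be the largest power of two for which the stability constant $\Gamma_t=\exp(CtH^4)$ of Theorem 5.1 satisfies $\Gamma_t+2\le\sqrt\Gamma$. Then
$$H=O(\log\log\Gamma),\qquad t\ge c\log\Gamma/(\log\log\Gamma)^4.$$
Draw $n$ columns of that matrix independently and uniformly. Let $\pi(j)$ be the index of the $j$th draw, and put $X(P)=\pi^{-1}(\pi(P))$. Condition (ii) of Definition 3.2 holds with $p=2^{-t}$.

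If $v$ is a null vector of the sampled matrix, then $v'_i=\sum_{\pi(j)=i}v_j$ defines a null vector of the original one, and $\nu_{\pi(P)}(v')\le\nu_P(v)$. Therefore
$$\|v_{X(P)^c}\|\le\sum_{i\notin\pi(P)}v'_i+2\nu_P(v)\le(\Gamma_t+2)\nu_P(v).$$
So we have a screen with $O(kH^2)$ rows, and Proposition 3.3 gives
$$m^+(n,k,\Gamma)\le CkH^2\left(1+\frac{\log(en/k)}t\right)+C\Phi(\Gamma)\le C(\log\log\Gamma)^6\,\Phi(\Gamma).$$
Corollary 3.4 supplies the other term in $\Psi$. ~$\Box$

\gap\emph{Proof of Theorem 2.4.} Put $q=2k/\ell$ and $\Gamma=q^{1/3}$. Stack a row of ones, a $(k,\Gamma)$-stable matrix from Theorem 2.5, and a matrix satisfying (\ref{gg}) with $m=\lceil\Phi(q)\rceil$. The total number of rows is $O(\Psi(q))$.

Let $v\ne0$ be a null vector, let $\Lambda_1,\Lambda_2$ be admissible, and put $P=\Lambda_1\cup\Lambda_2$. For large $q$,
$$\|v_{\Lambda_2}\|\le C\sqrt{(\log q)/q}\;\|v\|<\|v\|/\Gamma\le\nu_P(v).$$
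Since $\sum_jv_j=0$,
$$\sum_{j\in\Lambda_2}v_j-\sum_{j\in\Lambda_1}v_j-\sum_{j\notin P}|v_j|=2\sum_{j\in\Lambda_2}v_j-2\nu_P(v)<0.$$
This is (\ref{ns}), and Lemma 2.2 completes the proof. ~$\Box$

\subsection{Applications}

Theorem 2.5 also controls errors in the right-hand side.

\gap\textbf{Corollary 6.1.} \emph{For $\Gamma\ge4$ there is a matrix $A$ with at most $C\Psi(\Gamma)$ orthonormal rows and the following property. If $x\ge0$, $b=Ax+\xi$, and $\hat x$ minimizes $\|Ay-b\|_2$ over $y\ge0$, then
$$\|\hat x-x\|\le\Gamma\sigma_k(x)+2(\Gamma+1)\sqrt n\,\|\xi\|_2.$$
For fixed $\epsilon>0$ and $\Gamma=n^\epsilon$, the number of rows is $O(k(\log\log n)^6)$.}

\gap\emph{Proof.} Stability depends only on the kernel, so we may orthonormalize the rows of the matrix in Theorem 2.5. Any $v$ differs from a null vector by $A^TAv$, whose $\ell_1$-norm is at most $\sqrt n\|Av\|_2$. Hence
\begin{equation}\label{robust}
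\|v\|\le\Gamma\nu_P(v)+(\Gamma+1)\sqrt n\,\|Av\|_2\qquad(|P|\le k).
\end{equation}
Take $v=\hat x-x$, and let $P$ index the $k$ largest entries of $x$. Then $\nu_P(v)\le\sigma_k(x)$ and $\|Av\|_2\le2\|\xi\|_2$. ~$\Box$

\gap A polytope is $k$-neighborly if every set of at most $k$ vertices is the vertex set of a face. The standard cyclic polytope has this property in dimension $2k$, with coordinates as large as $n^{2k}$.

\gap\textbf{Corollary 6.2.} \emph{There is a $k$-neighborly polytope with $n$ vertices in $\R^m$, where $m\le Ck(\log\log8n)^6$, whose vertices have integer coordinates of absolute value at most $2n^2$.}

\gap\emph{Proof.} Take $A$ from Corollary 6.1 with $\Gamma=n$. Round the entries of $2n^2A$ to the nearest integers to obtain $A'$. If $A'v=0$, then $\|Av\|_2\le\sqrt n\|v\|/(4n^2)$. By (\ref{robust}), $A'$ is $(k,2n)$-stable. So the barycenter of at most $k$ columns of $A'$ has no other representation as a convex combination of columns. The smallest face of their full convex hull that contains this barycenter therefore contains exactly the chosen columns. ~$\Box$

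\section{Conclusions}

The number of equations needed for uniform $\ell_1$-recovery depends on the proportion of negative entries through $\log(n/k)/\log(2k/\ell)$. In particular, range property (II) needs order $k\log n/\log2k$ rows, up to a factor $(\log\log16k)^6$. It therefore holds for matrices with too few rows for the null space property of the same order. The same formula, with $2k/\ell$ replaced by the stability constant, describes nonnegative recovery between the Vandermonde and Gaussian regimes.

Our bounds agree up to constants when $q$ is bounded or $n\ge kq^k$, where $q$ is $2k/\ell$ or $\Gamma$. We do not know whether the doubly logarithmic factor can be removed in the remaining range. The matrices come from the probabilistic method, and we give neither an explicit construction nor an efficient test of their properties.

\end{document}
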